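# On succinct doubly-sublinear proofs for natural properties of distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive proof of proximity for a property of distributions is doubly-sublinear if verifying takes fewer samples than testing and proving takes fewer samples than learning. Goldreich and Rothblum designed an artificial property with a particularly good proof of this type. For a constant proximity parameter $\epsilon$, its verifier takes a constant number of samples, its prover takes about as many as a tester, and its communication is polylogarithmic.

We obtain the same guarantees for natural properties. These include consistency with a decision tree of logarithmic depth and, for suitable parameters and with a polylogarithmic overhead for the prover, clusterability in the plane.

Our main result determines when polylogarithmic cost is possible for proving that sampled constraints, placed on the vertices and edges of a known $n$-vertex graph, are simultaneously satisfiable. Fix any finite language of non-empty unary and binary relations that contains equality and has an unsatisfiable instance. Then proofs with $\mathrm{poly}(\epsilon^{-1}\log n)$ verifier samples and communication exist if and only if, for every $r\ge1$, the graph's clique minors of depth $r$ have size $\mathrm{poly}(r\log n)$.

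The lower bound is unconditional, and allows private coins and any number of rounds. It also shows that, for a small constant $\epsilon$, verifying bipartiteness, acyclicity or linear separability takes $n^{\Omega(1)}$ samples or prover bits. Throughout, we count samples and bits rather than running time.

## Contents

1. Introduction
2. IPPs, ds-IPPs and succinctness
3. The basic idea
4. Ramifications
5. The converse

## 1 Introduction

In an *interactive proof of proximity* (IPP) for distributions, a notion due to Chiesa and Gur [7], a verifier holds a few samples from an unknown distribution. An untrusted prover tries to convince it that the distribution has some property. Two guarantees are required.

***Completeness:*** When the property holds, the honest prover is likely to convince the verifier.

***Soundness:*** When the distribution is far from the property, no prover is likely to convince it, not even one that knows the distribution.

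The system is *doubly-sublinear* (a ds-IPP) if the verifier needs fewer samples than a tester and the honest prover needs fewer samples than a learner. Herman and Rothblum [14] ruled out ds-IPPs for several natural properties. Goldreich and Rothblum [12] then constructed a property for which, at constant proximity,

- the verifier takes $O(1)$ samples;
- the prover takes as many samples as a tester, up to a constant factor, and far fewer than a learner; and
- the communication is polylogarithmic.

They point out that their property is unnatural. Furthermore, they obtain the third feature by building the property from many small, unrelated pieces. This raises two questions. Can natural properties have all three features? Is it necessary that the property fall apart into pieces?

We answer the first question positively, with three examples: consistency with a shallow decision tree, clusterability in the plane (where the prover loses a polylogarithmic factor), and consistency of linear measurements taken along the edges of a connected planar graph. The parameter ranges appear in Theorem 8.

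We study the second question in a setting that generalizes the construction of [12]. Each vertex of a known graph $G$ holds a hidden value, and each sample-point is a constraint on a vertex or an edge. The property asserts that all constraints in the support can be satisfied at once. The construction of [12] is the case in which $G$ has no edges.

We show that the verifier's cost, in samples plus bits, is governed by the *shallow clique minors* of $G$. The cost is at most polynomial in $\epsilon^{-1}\log n$ and in the size of the largest clique minor of depth $O(\epsilon^{-1}\log^2n)$. It is at least a fixed power of the size of the largest clique minor of depth $\Theta(1/\epsilon)$, up to an additive constant. This holds for every finite language of non-empty unary and binary relations that includes equality and has an unsatisfiable instance.

For these languages, then, polylogarithmic cost does require that the graph fall apart, but in a much weaker sense than in [12]. It is enough that the graph has small treewidth once a small fraction of the probability mass is ignored.

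The lower bound rests on a general lemma (Lemma 9). Loosely speaking, if a random input resembles a product distribution on every small *fixed* set of variables, then a proof system with few samples and few prover bits cannot tell them apart. This holds even when a constant number of *adaptive* queries would do so.

**Credits.** General IPPs for label-invariant properties were given in [13]. Constant-sample verifiers are known for the promise problem of farness [5, 11]; in the protocols of [11], such verifiers come with provers whose sample complexity is about linear in the domain size.

Protocols in which the prover splits a claim and the verifier descends into one part appear in [19, 10], and in a distribution-free setting in [1]. Our protocols follow this pattern, along with the idea of [12] of revealing only part of a sample-point. Random shifting is from [15]. The graph decomposition that we use is due to Dvořák [8], building on Plotkin, Rao and Smith [18].

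The communication lower bounds of [7, 9] concern non-interactive or public-coin systems. Lower bounds for general query-based IPPs appear in [17], and rely on cryptographic assumptions in the case of efficiently decidable properties. The sampling step in Lemma 9 is in the spirit of [16]. Layered graphs that hide a permutation are familiar from streaming lower bounds (e.g., [6]).

**Organization.** Section 2 fixes the definitions. Section 3 presents the basic protocol, using decision trees, and Section 4 extends it. Section 5 proves the lower bound, and ends with the statement of the main result.

## 2 IPPs, ds-IPPs and succinctness

A property $\mathcal D$ is a set of distributions over a finite domain $\Omega$. A distribution is *$\epsilon$-far* from $\mathcal D$ if its total variation distance from every member of $\mathcal D$ exceeds $\epsilon$. We take $\epsilon\in(0,1)$, and $\log$ is to base 2.

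**Definition 1** (IPP): *An IPP for $\mathcal D$ with proximity parameter $\epsilon$ consists of a randomized verifier and an honest prover, which get $s$ and $s'$ independent samples, respectively, from a distribution $X$.*

1. *If $X\in\mathcal D$, then the honest prover makes the verifier accept with probability at least $2/3$.*
2. *If $X$ is $\epsilon$-far from $\mathcal D$, then no prover strategy makes it accept with probability greater than $1/3$.*

The verifier's samples and coins are private. As usual, the possible transcripts form a finite tree, and the transcript so far determines who speaks next. Our upper bounds count the bits sent by both parties. Our lower bounds count only the bits sent by the prover, whose maximal number is denoted $c$, and they hold regardless of $s'$.

A *tester* is a verifier that does not interact. A *learner* outputs an approximation of $X$, to within a small constant distance, whenever $X\in\mathcal D$. Learning an arbitrary distribution on $u$ points takes $\Omega(u)$ samples.

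**Definition 2** (ds-IPPs and succinct IPPs): *Consider a family of properties with a size parameter $n$. A family of IPPs for it is* doubly-sublinear *if, for small constant $\epsilon$, the number $s$ is sublinear in the sample complexity of testing and $s'$ is sublinear in that of learning. It is* succinct *if, for every $\epsilon$, both $s$ and the communication are at most $\mathrm{poly}(\epsilon^{-1}\log n)$.*

All our properties have the following form. We fix a family $\mathcal H$ of at least two subsets of $\Omega$, called *hypotheses*. The property $\mathcal D_{\mathcal H}$ consists of the distributions whose support lies in some $h\in\mathcal H$.

The *error* of $h$ is $\Pr[X\notin h]$. For a non-empty $h$, this is exactly the distance of $X$ from the distributions supported in $h$. Hence, *$X$ is $\epsilon$-far from $\mathcal D_{\mathcal H}$ if and only if every hypothesis has error greater than $\epsilon$.*

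In particular, $O(1/\epsilon)$ verifier samples suffice if the prover may send an entire hypothesis. The challenge is to avoid sending it.

## 3 The basic idea

Let $\mathrm{DT}_{n,\ell}$ be the set of distributions over labeled examples $(x,y)\in\{0,1\}^n\times\{0,1\}$ whose support is consistent with a decision tree of depth $\ell$.

Suppose that the verifier holds one example $(x,y)$. The prover names a variable, and the verifier reveals its value in $x$. After $\ell$ such rounds the prover names a label, and the verifier accepts if this label is $y$.

A prover that knows a consistent tree simply follows it. On the other hand, *every deterministic prover strategy is itself a decision tree of depth $\ell$*. So a cheating prover is bound to a legal hypothesis, although only one branch of it is ever sent. We abstract this feature, while allowing the verifier to ignore a few points.

**Definition 3** (lookup protocol): *In a $\delta$-lookup protocol for $\mathcal H$, the verifier holds a point $z\in\Omega$, announces a random seed $\rho$ chosen independently of $z$, and is deterministic from then on. Each seed determines a set $Z_\rho\subseteq\Omega$ of* exempt *points, with $\Pr_\rho[z\in Z_\rho]\le\delta$ for every $z$. We require:*

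1. *For every $h\in\mathcal H$, some prover strategy makes the verifier always accept every $z\in h$.*
2. *For every $\rho$ and every deterministic prover strategy, there is an $h\in\mathcal H$ such that all accepted points lie in $h\cup Z_\rho$.*

**Lemma 4** (from lookups to IPPs): *Suppose that $\mathcal H$ has an $(\epsilon/2)$-lookup protocol with communication $C$. Then $\mathcal D_{\mathcal H}$ has an IPP with $s=\lceil3/\epsilon\rceil$, with $s'=O(\epsilon^{-1}\log|\mathcal H|)$, and with communication $sC$.*

**Proof:** The honest prover picks a hypothesis that contains all its samples. The parties then run the lookup protocol sequentially on each of the verifier's samples.

Let $X\in\mathcal D_{\mathcal H}$. As in [4], the probability that some hypothesis of error above $\epsilon/40$ contains all the prover's samples is at most $|\mathcal H|e^{-\epsilon s'/40}\le0.1$. Hence the verifier rejects with probability at most $0.1+s\epsilon/40\le0.2$.

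Let $X$ be $\epsilon$-far, and assume without loss of generality that the prover is deterministic. Fix the history of the earlier runs. For every seed, the hypothesis given by Condition 2 has error above $\epsilon$. The fresh sample is exempt with probability at most $\epsilon/2$, so the current run rejects with probability at least $\epsilon/2$. Thus all runs accept with probability at most $e^{-3/2}<1/3$. ∎

Note that $O(\epsilon^{-1}\log|\mathcal H|)$ samples also suffice for testing, by checking whether some hypothesis contains them all. To show that a tester cannot do much better, we use the following form of an argument from [12].

**Lemma 5** (a lower bound for testing): *Let $X$ be a random member of $\mathcal D$, and let $U$ be a fixed distribution that is $\epsilon$-far from $\mathcal D$. Suppose that each is a uniform mixture of $t$ components, and that the components of $X$ are chosen independently. Suppose also that, for all $i$ and $j$, the law of $i$ samples from the $j$-th component of $X$ (averaged over the choice of that component) is within distance $2^{i-d}$ of the law of $i$ samples from the $j$-th component of $U$. If $d\ge2\log t+4$, then testing $\mathcal D$ requires more than $td/3$ samples.*

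**Proof:** Take $m\le td/3$ samples, and let $i_j$ be the number that come from component $j$. Conditioning on the component of each sample, we see that the two experiments are at distance at most
$$\sum_{j}\mathrm E[2^{i_j-d}]=t2^{-d}(1+1/t)^m\le t2^{-d}e^{d/3}\le t2^{-d/2}\le1/4 .$$
A tester must distinguish them with gap $1/3$. ∎

We apply Lemma 5 to $\mathrm{DT}_{n,\ell}$, for large $n$ and $1\le\ell\le\sqrt n/2$. Let $b=\lceil(8\ell+16)/\log n\rceil$, which is at most $\ell$.

Under $X$, the string $x$ is uniform, and its first $\ell-b$ bits select one of $t=2^{\ell-b}$ components. In each component, the label is the parity of a random $b$-subset of the last $n-\ell$ variables. This labeling is computed by a tree of depth $\ell$. Under $U$, the pair $(x,y)$ is uniform, so every tree has error $1/2$.

The number of available parities is $R=\binom{n-\ell}{b}\ge n^{b/2}$. Distinct parities are orthogonal, so the likelihood ratio of $i$ samples from one component has second moment $1+(2^i-1)/R$ under $U$. The two laws are therefore at distance at most $2^i/\sqrt R$, and we may take $d=(b\log n)/4\ge2\ell+4$. It follows that testing with $\epsilon<1/2$ requires $\Omega(2^{\ell-8\ell/\log n}\log n)$ samples.

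**Summary.** There are at most $(2n)^{2^\ell}$ trees, so the honest prover uses $O(\epsilon^{-1}2^\ell\log n)$ samples. For $\ell=O(\log n)$ and constant $\epsilon<1/2$, this matches the complexity of testing. The verifier uses $O(1/\epsilon)$ samples, and the communication is $O(\epsilon^{-1}\ell\log n)$. Learning takes $\Omega(2^n)$ samples, since the distribution of $x$ is arbitrary.

## 4 Ramifications

A decision tree is already organized as a recursive partition of the domain. We now treat hypotheses that are not, because their parts either share a budget or constrain one another.

### 4.1 Sharing a budget: clusterability

Following [2], let $\mathrm{CL}_{N,k,R}$ be the set of distributions over the grid $[N]^2$ whose support is covered by at most $k$ disks of integer radius $R\ge1$, centered at grid points. The size parameter is $N$. We assume $k\ge2$ and $N\ge C_0R\sqrt k$, for a sufficiently large constant $C_0$.

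The seed of the lookup protocol is a uniformly shifted partition of $\mathbb Z^2$ into square cells of side $W=\lceil8R/\epsilon\rceil$. A point is exempt if some integer point within $\ell_\infty$-distance $R$ of it lies in another cell. This has probability at most $4R/W\le\epsilon/2$.

The grid points of any cell can be covered by $\Lambda=O(\epsilon^{-2})$ disks. The cells that meet the grid are arranged as the leaves of a balanced binary tree.

The parties start at the root, with budget $k$. At each internal node, the prover splits the current budget between the two children, and the verifier then names the child that contains its point $z$. At the leaf, the prover lists disks, whose number may exceed neither $\Lambda$ nor the leaf's budget. The verifier accepts if $z$ is exempt or is covered by a listed disk.

The honest prover assigns each of its disks to the cell that contains its center. If a cell gets more than $\Lambda$ disks, it replaces them by a cover of the whole cell. The resulting lists have total length at most $k$, so the budget can be split to accommodate them. A non-exempt point lies in the same cell as the center of any disk that covers it, and Condition 1 follows.

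For Condition 2, a deterministic strategy fixes a budget and a list at every leaf. The budgets sum to $k$, so the lists together form a legal hypothesis. The communication is $O(\epsilon^{-2}\log^2N)$, and $\log|\mathcal H|=O(k\log N)$.

For the testing lower bound we use the following known result ([20, 21]; see [3] for this form). *Among distributions on $[u]$ whose non-zero probabilities are at least $1/u$, distinguishing support size at most $u/3$ from support size at least $2u/3$ requires $\Omega(u/\log u)$ samples.*

Take $u=3k$, and identify $[u]$ with grid points at pairwise distances greater than $2R$. A support of size at most $k$ is covered by $k$ disks. If the support has size at least $2k$, then any $k$ disks have error at least $1/3$. So testing with $\epsilon<1/3$ requires $\Omega(k/\log k)$ samples.

Learning requires $\Omega(kR^2)$ samples, since the property contains all distributions on $k$ fixed disjoint disks.

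### 4.2 Constraints along the edges of a graph

Let $G$ be a graph with $n\ge2$ vertices, and let $\Sigma$ be a finite alphabet with at least two symbols. In a *constraint system on $G$*, each $z\in\Omega$ specifies a *scope*, which is a vertex or an edge of $G$, and a predicate on the values assigned to that scope. Each assignment $V(G)\to\Sigma$ yields a hypothesis, which consists of the points that it satisfies. The property in the main theorem of [12] arises when $G$ has no edges and $\Sigma$ is a set of low-degree polynomials.

A *clique minor of depth $r$* is a collection of disjoint vertex sets, called *branch sets*, such that each induces a connected subgraph of radius at most $r$ and every two are joined by an edge. Let $\omega_r(G)$ be the largest size of such a collection.

For example, $\omega_r\le4$ for planar graphs, and $\omega_r\le\mathrm{poly}(r)$ for grids of any fixed dimension. In contrast, bounded-degree expanders have $\omega_r=n^{\Omega(1)}$ for some $r=O(\log n)$ [18].

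**Theorem 6** (Dvořák [8, Theorem 7]): *For every $n$-vertex graph $G$ and integer $\lambda\ge1$, there is a distribution on at most $n$ vertex sets $Z$ with the following two features. Each vertex is in $Z$ with probability at most $1/\lambda$. For every $Z$ in the support, $G-Z$ has treewidth $O(\omega_r(G)^2\lambda\log^3n)$, where $r=O(\lambda\log^2n)$.*

We use this with $\lambda=\lceil4/\epsilon\rceil$, and let $t$ be the resulting bound on the treewidth. The seed of the lookup protocol is $Z$. A point is exempt if its scope meets $Z$, which has probability at most $\epsilon/2$.

Recall that a graph of treewidth at most $t$ has a set of at most $t+1$ vertices whose removal leaves components with at most half the vertices each. We use this to build a tree of vertex sets, with root $V(G)\setminus Z$. For a node $U$, fix such a separator $S_U$ of $G[U]$, and let the children of $U$ be the components of $G[U\setminus S_U]$. This tree has at most $1+\log n$ levels, and every vertex outside $Z$ belongs to exactly one separator.

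The verifier accepts exempt points immediately. Otherwise, the parties start at the root. At node $U$, the prover sends values for $S_U$. If some vertices of the scope still lack a value, then they all lie in one child of $U$, because the scope is a vertex or an edge; the verifier names that child. Once the whole scope has values, the verifier evaluates the predicate.

Condition 1 is immediate. For Condition 2, fix $Z$ and a deterministic strategy. The transcript that leads to a node $U$ is determined by $U$, and hence so are the values sent for $S_U$. Together, these values form one assignment to $V(G)\setminus Z$. Any extension of it satisfies all non-exempt points that are accepted.

The communication is $O((t\log|\Sigma|+\log n)\log n)$. Lemma 4 now yields:

**Proposition 7** (the upper bound): *The property defined by any constraint system on $G$ has an IPP with $s=O(1/\epsilon)$, with $s'=O(\epsilon^{-1}n\log|\Sigma|)$, and with communication $O(\omega_r(G)^2\epsilon^{-2}\log^4n\cdot\log|\Sigma|)$, where $r=O(\epsilon^{-1}\log^2n)$.*

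**An example: synchronization.** Let $G$ be connected, and let each vertex $v$ hold a vector $\sigma_v\in\mathbb F_2^d$, where $d=\lceil2\log n\rceil+4$. A sample-point $(\{u,v\},q,y)$, where $\{u,v\}$ is an edge, reports a linear measurement $\langle q,\sigma_u-\sigma_v\rangle=y$. Let $\mathrm{SYNC}(G)$ be the property that all measurements in the support are consistent.

Learning it takes $\Omega(n2^d)=\Omega(n^3)$ samples, since it contains all distributions with $y=0$.

For testing, apply Lemma 5 with one component per edge of a spanning tree. Under $X$, the vectors $\sigma_v$ are chosen uniformly, so the differences along tree edges are independent and uniform, and each sample uses a uniform $q$. Under $U$, both $q$ and $y$ are uniform, so every assignment has error $1/2$. The outcomes of $i$ measurements on one edge are uniform unless their $q$'s are linearly dependent, which has probability at most $2^{i-d}$. Thus testing with $\epsilon<1/2$ requires $\Omega(n\log n)$ samples.

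**Summary.** Collecting the three examples, we have proved:

**Theorem 8** (natural properties): *Each of the following properties has a succinct IPP in which the verifier takes $O(1/\epsilon)$ samples. The bounds on testing hold for every constant $\epsilon<1/3$.*

| Property | Learning | Testing | Prover's samples | Communication |
|---|---|---|---|---|
| $\mathrm{DT}_{n,\ell}$, for $\ell=\Theta(\log n)$ | $\Omega(2^n)$ | $\Theta(2^\ell\log n)$ | $O(\epsilon^{-1}2^\ell\log n)$ | $O(\epsilon^{-1}\log^2n)$ |
| $\mathrm{CL}_{N,k,R}$, for $N\ge C_0R\sqrt k$ | $\Omega(kR^2)$ | $\Omega(k/\log k)$ | $O(\epsilon^{-1}k\log N)$ | $O(\epsilon^{-3}\log^2N)$ |
| $\mathrm{SYNC}(G)$, for connected $G$ excluding a fixed minor | $\Omega(n^3)$ | $\Theta(n\log n)$ | $O(\epsilon^{-1}n\log n)$ | $O(\epsilon^{-2}\log^5n)$ |

*The first and third IPPs are doubly-sublinear. So is the second, provided that $k$ and $R^2/\log N$ tend to infinity.*

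## 5 The converse

We now show that a large shallow clique minor rules out every succinct protocol, whatever its structure. We first analyze the value of a general proof system, then construct hard inputs, and finally embed them in the minor.

### 5.1 Fooling the value of a proof system

The maximal acceptance probability of a verifier is computed by summing over the verifier's messages and maximizing over the prover's messages. We study such expressions abstractly.

Let $f=(f_e)_{e\in I}$ be a finite collection of variables with finite ranges. For $w\in\mathbb R_{\ge0}^I$, write $|w|=\sum_ew(e)$. A real function of $f$ is *$w$-Lipschitz* if, for every $e$, changing $f_e$ alone changes its value by at most $w(e)$.

A *sum-max formula* is a finite rooted tree in which each node $\tau$ carries a function $V_\tau(f)$ and a weight vector $w_\tau$. There are three types of nodes.

- At a *leaf*, $w_\tau$ has at most one non-zero coordinate, and $V_\tau$ is $w_\tau$-Lipschitz.
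- At a *sum node*, $V_\tau=\sum_\sigma V_\sigma$ and $w_\tau=\sum_\sigma w_\sigma$, where $\sigma$ ranges over the children of $\tau$.
- A *max node* has two children, both with weight vector $w_\tau$, and $V_\tau$ is the maximum of their functions.

Let $\pi$ be the uniform distribution on assignments. We say that a distribution $\nu$ is *$K$-locally flat* if, for every set $Q$ of at most $K$ variables, the marginals on $Q$ satisfy
$$\sum_a\nu_Q(a)^2/\pi_Q(a)\le4 .$$
In that case, by Cauchy–Schwarz, every event $\mathcal E$ that depends on at most $K$ variables satisfies
$$\nu(\mathcal E)\le2\sqrt{\pi(\mathcal E)}.\tag{1}$$

**Lemma 9** (the fooling lemma): *Let $\alpha\in(0,1)$, and let $c\ge1$ and $t\ge\alpha^{-2}(c\ln(1/\alpha)+2)$ be integers. Consider a sum-max formula with at most $c$ max nodes on each root-to-leaf path. Suppose that its root has function $V$ and weights $w$, with $w(e)\le|w|/t$ for every $e$. If $\nu$ is $t(t+1)$-locally flat, then*
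$$|\mathrm E_\nu[V]-\mathrm E_\pi[V]|\le16(c+1)\alpha|w| .$$

**Proof:** After merging adjacent sum nodes, each path has at most $c+1$ sum nodes. Call a variable $e$ *heavy at $\tau$* if $w_\tau(e)>|w_\tau|/t$. Each node has fewer than $t$ heavy variables. Let $\|g\|$ denote the larger of the $L^c(\pi)$ and $L^c(\nu)$ norms of $g$.

We prove the following claim by induction from the leaves. *If every path from $\tau$ down to a leaf has at most $i$ max nodes and $j$ sum nodes, then there is a $w_\tau$-Lipschitz function $J_\tau$, depending only on the variables heavy at $\tau$, such that*
$$\|V_\tau-J_\tau\|\le2^{i/c}\cdot4\alpha j\cdot|w_\tau| .\tag{2}$$

*Leaves.* Take $J_\tau=V_\tau$. Its variable, if there is one, is heavy because $t\ge2$.

*Max nodes.* The children $\sigma,\sigma'$ have the same heavy variables as $\tau$. Take $J_\tau=\max(J_\sigma,J_{\sigma'})$. Pointwise,
$$|V_\tau-J_\tau|^c\le|V_\sigma-J_\sigma|^c+|V_{\sigma'}-J_{\sigma'}|^c ,$$
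so the error bound grows by a factor of at most $2^{1/c}$.

*Sum nodes.* If $|w_\tau|=0$, then $V_\tau$ is constant and there is nothing to prove. Otherwise, rescale so that $|w_\tau|=1$.

Let $F=\sum_\sigma J_\sigma$. This function is $w_\tau$-Lipschitz, and the triangle inequality gives $\|V_\tau-F\|\le2^{i/c}\cdot4\alpha(j-1)$. Define $J_\tau$ by averaging $F$, under $\pi$, over the variables that are not heavy at $\tau$. Then $J_\tau$ is $w_\tau$-Lipschitz, and $|F-J_\tau|\le1$ everywhere. It suffices to show that $\|F-J_\tau\|\le4\alpha$.

Put $\beta=2e^{-2\alpha^2t}$. The squared weights of the non-heavy variables sum to at most $1/t$. Applying McDiarmid's inequality for each setting of the heavy variables, we get
$$\Pr_\pi[|F-J_\tau|>\alpha]\le\beta .\tag{3}$$

The event in (3) may depend on all the variables, so we cannot apply (1) to it. We therefore replace $F$ by a random estimate that depends on few variables. Draw children $\sigma_1,\ldots,\sigma_t$ independently, choosing $\sigma$ with probability $|w_\sigma|$, and set
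$$\widehat F=\sum_\sigma\min J_\sigma+\frac1t\sum_{p=1}^t\frac{J_{\sigma_p}-\min J_{\sigma_p}}{|w_{\sigma_p}|}.$$

Fix $f$. Each fraction lies in $[0,1]$. The expectation of $\widehat F(f)$ is $F(f)$, since children of weight zero carry constant functions. By Hoeffding's inequality, for every $f$,
$$\Pr_{\sigma_1,\ldots,\sigma_t}[|\widehat F(f)-F(f)|>\alpha]\le\beta .\tag{4}$$

By (3) and (4), the event $|\widehat F-J_\tau|>2\alpha$ has probability at most $2\beta$ over the chosen children and $f\sim\pi$. Once the children are fixed, this event depends on at most $t(t+1)$ variables. By (1) and the concavity of the square root, its probability over the children and $f\sim\nu$ is at most $2\sqrt{2\beta}$. Using (4) again,
$$\Pr_\nu[|F-J_\tau|>3\alpha]\le2\sqrt{2\beta}+\beta\le6e^{-\alpha^2t}\le\alpha^c .$$
By (3), the same bound holds under $\pi$. Since $|F-J_\tau|\le1$, we obtain $\|F-J_\tau\|\le3\alpha+\alpha$, which establishes (2).

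Finally, no variable is heavy at the root, so the approximating function there is a constant. By (2), both $\mathrm E_\nu[V]$ and $\mathrm E_\pi[V]$ are within $8(c+1)\alpha|w|$ of this constant. ∎

### 5.2 Wires that the verifier cannot follow

From now on, $k$ is a sufficiently large integer that bounds the verifier's resources. Let $L=33$, $m=k^L$ and $M=k^3$. We define an acyclic directed graph $H$, which has four *terminals* $a_0,a_1,b_0,b_1$ and $M$ disjoint *blocks*.

Each block has vertices $(\ell,u)$, for $0\le\ell\le L$ and $u\in[k]^L$. Each arc of the block is *owned* by one variable of the block, and the variable's value *selects* some of the arcs that it owns.

- For each $u\in[k]^L$, a bit $x_u$ owns the arcs from $a_0$ and $a_1$ to $(0,u)$. It selects the arc from $a_{x_u}$.
- For each $\ell\in[L]$ and each line of $[k]^L$ in direction $\ell$, a *switch* owns the $k^2$ arcs $(\ell-1,u)\to(\ell,v)$ with $u,v$ on that line. Its value is a permutation of the line, and it selects the $k$ corresponding arcs.
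- For each $v\in[k]^L$, a bit $y_v$ owns the arcs from $(L,v)$ to $b_0$ and $b_1$. It selects the arc to $b_{y_v}$.

A block has $4m+Lmk\le(L+2)mk$ arcs. Hence $H$ has at most $k^{38}/2$ vertices and arcs in total.

An assignment $f$ to the variables of all blocks selects $A=M(L+2)m$ arcs. These form $Mm$ arc-disjoint paths of length $L+2=35$, called *wires*, each leading from $\{a_0,a_1\}$ to $\{b_0,b_1\}$. Distinct wires meet only at terminals. Let $X_f$ be the uniform distribution on the selected arcs.

We call $f$ *separating* if every wire leads from $a_1$ to $b_0$ or from $a_0$ to $b_1$. In this case, the selected arcs do not connect $a_1$ to $b_1$, even when directions are ignored.

We call $f$ *connecting* if at least a fifth of the wires lead from $a_1$ to $b_1$. In this case, any set of arcs that meets all these wires has mass at least $1/175$ under $X_f$.

**Proposition 10** (the core lower bound): *No verifier with at most $k$ samples and at most $k$ prover bits satisfies both of the following conditions.*

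1. *For every separating $f$, some prover makes it accept $X_f$ with probability at least $2/3$.*
2. *For every connecting $f$, no prover makes it accept $X_f$ with probability greater than $1/3$.*

**Proof:** Let $\alpha=1/(320k^3)$ and $t=k^8$. For large $k$, we have $t\ge\alpha^{-2}(k\ln(1/\alpha)+2)$.

*Two distributions on a block.* The switches of layer $\ell$ define a permutation $\phi_\ell$ of $[k]^L$. Let $\phi=\phi_L\circ\cdots\circ\phi_1$.

Under $\pi$, all variables of the block are uniform and independent. Under $\nu$, the switches and the $x$-bits are uniform and independent, and $y_{\phi(u)}=1-x_u$ for every $u$.

Choosing the blocks independently, $f\sim\nu^M$ is always separating. For $f\sim\pi^M$, the number of wires from $a_1$ to $b_1$ is binomial with parameters $Mm$ and $1/4$, so $f$ is connecting with probability at least $0.99$.

*The distribution $\nu$ is $t(t+1)$-locally flat.* Fix a set $Q$ of at most $t(t+1)\le2k^{16}$ variables. Let $S$ and $S'$ index its $x$-bits and $y$-bits, respectively. Adding variables to $Q$ can only increase $\sum_a\nu_Q(a)^2/\pi_Q(a)$, so we add all the switches.

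Given the switches, the bits in $Q$ are uniform subject to $|\phi(S)\cap S'|$ independent linear equations. Hence the sum equals
$$\mathrm E\big[2^{|\phi(S)\cap S'|}\big]=\mathrm E\Big[\prod_{u\in S}g(\phi(u))\Big],\qquad\text{where }g=1+\mathbf 1_{S'} .$$

Let $\mathsf A_\ell$ be the operator that averages a function on $[k]^L$ over the $\ell$-th coordinate. For every non-negative function $g'$ and every set $T\subseteq[k]^L$,
$$\mathrm E\Big[\prod_{u\in T}g'(\phi_\ell(u))\Big]\le\prod_{u\in T}(\mathsf A_\ell g')(u).\tag{5}$$
Indeed, different lines are permuted independently. On a single line, (5) is Maclaurin's inequality: the average product of $j$ out of $k$ non-negative numbers is at most the $j$-th power of their mean.

Apply (5) for $\ell=L,L-1,\ldots,1$, each time conditioning on the earlier layers. The function $\mathsf A_1\cdots\mathsf A_Lg$ is the constant $1+|S'|/m$. So the sum is at most
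$$(1+|S'|/m)^{|S|}\le\exp(4k^{32}/k^{33})\le4 .$$

*The value as a formula.* Suppose that a verifier as in the statement exists. We may assume that it takes exactly $k$ samples. We may also assume that it ends by announcing its samples and its decision, since the prover does not speak afterwards.

Call a $k$-tuple of arcs *spread* if its arcs lie in distinct blocks. The verifier's sample fails to be spread with probability at most $k^2/M=1/k$. Let $\mathrm{Val}(f)$ be the maximum, over prover strategies, of the probability that the sample from $X_f$ is spread and the verifier accepts. Our assumptions give
$$\mathrm E_{\nu^M}[\mathrm{Val}]\ge2/3-1/k\qquad\text{and}\qquad\mathrm E_{\pi^M}[\mathrm{Val}]\le1/3+0.01 .\tag{6}$$

For a partial transcript $\tau$ and a tuple $\bar z$ of arcs, let $p_\tau(\bar z)$ be the probability that the verifier, holding $\bar z$, sends its messages in $\tau$ when the prover sends its bits in $\tau$. When the verifier speaks, $p_\tau$ is the sum of the $p_\sigma$ over the children $\sigma$ of $\tau$. When the prover sends a bit, both children inherit $p_\tau$.

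At a rejecting leaf put $V_\tau=0$, and at an accepting leaf put
$$V_\tau(f)=A^{-k}\sum_{\bar z\text{ spread}}p_\tau(\bar z)\cdot\mathbf 1[f\text{ selects all arcs of }\bar z].$$
The success probability of a deterministic strategy is the sum of $V_\tau(f)$ over the leaves consistent with it. Therefore, summing at verifier nodes and maximizing at prover nodes yields $\mathrm{Val}(f)$ at the root.

*The weights.* Single out one block, and fix the variables of all other blocks. For a variable $e$ of the chosen block, define
$$w_\tau(e)=A^{-k}\sum_{\bar z}p_\tau(\bar z),$$
where $\bar z$ ranges over the spread tuples that contain an arc owned by $e$ and whose other $k-1$ arcs are selected.

These weights add up at verifier nodes and are inherited at prover nodes. At a leaf, $p_\tau$ is supported on a single tuple. If this tuple is spread, then it has at most one arc in the chosen block. So $w_\tau$ has at most one non-zero coordinate, and $V_\tau$ is $w_\tau$-Lipschitz. We thus have a sum-max formula with at most $k$ max nodes on each path.

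At the root $p_\tau\equiv1$, so every arc of the chosen block contributes the same amount to the weight of its owner. This amount is at most $k\cdot A^{k-1}\cdot A^{-k}=k/A$. Hence the root weights satisfy
$$|w|\le(L+2)mk\cdot\frac kA=\frac{k^2}M\qquad\text{and}\qquad w(e)\le\frac{k^2}{Lmk}\,|w|\le\frac{|w|}t .$$

*A hybrid argument.* By Lemma 9, changing the distribution of the chosen block from $\nu$ to $\pi$ changes the expectation of $\mathrm{Val}$ by at most $16(k+1)\alpha k^2/M$. This holds for every setting of the other blocks. Changing all $M$ blocks, one at a time, changes the expectation by at most $32k^3\alpha=0.1$. This contradicts (6). ∎

Note that $\nu$ and $\pi$ can be distinguished with constant advantage by following a single wire, which takes 35 adaptive queries to the variables. Thus it is essential that Lemma 9 refers only to fixed sets of variables.

### 5.3 Embedding the wires

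A verifier may apply a fixed randomized map to each of its samples, independently. So it suffices to find such a map that sends $X_f$ into the property when $f$ is separating, and far from it when $f$ is connecting. We start with three familiar properties.

**Bipartiteness.** The domain is the set of unordered pairs from $[n]$, and the support should be a bipartite graph. Give each arc of $H$ its own midpoint. On input an arc, the map outputs $\{a_1,b_1\}$ with probability $1/2$, and otherwise outputs a random one of the arc's two halves.

If $f$ is separating, color with 0 the vertices of $H$ that are connected to $a_1$ by selected arcs (ignoring directions), and color its other vertices with 1. Give the midpoint of each selected arc the color opposite to that of its endpoints. This is a proper coloring of the support.

If $f$ is connecting, consider any 2-coloring. Either $\{a_1,b_1\}$ is monochromatic, or every wire from $a_1$ to $b_1$ has an arc whose endpoints differ in color. One half of each such arc is monochromatic. So the error is at least $1/700$.

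**Acyclicity.** The domain is the set of ordered pairs from $[n]$, and the support should agree with a linear order, as when pairwise comparisons come from a ranking. The map outputs $b_1\to a_1$ with probability $1/2$, and otherwise keeps the arc.

If $f$ is separating, then the result is acyclic, because $H$ is acyclic and no selected path leads from $a_1$ to $b_1$. If $f$ is connecting, then every order violates either $b_1\to a_1$ or an arc on each wire from $a_1$ to $b_1$. So its error is at least $1/350$.

**Linear separability.** The domain is $\{-1,0,1\}^n\times\{+,-\}$, and for some $\xi\in\mathbb R^n$ and $\theta\in\mathbb R$, the label of $z$ should be $+$ exactly when $\langle\xi,z\rangle\ge\theta$. Apply the previous map, and then turn $u\to v$ into either $(\mathbf e_v-\mathbf e_u,+)$ or $(\mathbf e_u-\mathbf e_v,-)$, with equal probability.

If $f$ is separating, then a consistent ranking $\xi$, with $\theta=0$, classifies everything correctly. In general, both points of an arc are classified correctly only if $\xi_v>\xi_u$. So if $f$ is connecting, every halfspace has error at least $1/700$.

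All three maps fit in $n\ge k^{38}$ vertices or dimensions. Hence:

**Theorem 11** (three properties without succinct proofs): *For $\epsilon\le1/1000$, every IPP for bipartiteness, acyclicity or linear separability, as defined above, satisfies $s+c\ge n^{1/38}-O(1)$.*

**General languages on general graphs.** Call a finite set $\Gamma$ of non-empty unary and binary relations over a finite alphabet *admissible* if it contains equality and some finite set of $\Gamma$-constraints is unsatisfiable. Let $\mathrm{SAT}(G,\Gamma)$ be the property defined by the constraint system that consists of all $\Gamma$-constraints on vertices and edges of $G$, with edges taken in either direction.

First, we construct a *satisfiable* instance $I_\Gamma$ with two variables that get different values in every satisfying assignment. Start with an unsatisfiable instance, and replace each occurrence of a variable by a fresh copy. The result is satisfiable, because the relations are non-empty. Now add equalities between copies of the same variable, one at a time, and stop just before the instance becomes unsatisfiable. The two variables of the next equality are as required.

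Identify these two variables with the terminals $a_1$ and $b_1$ of $H$. Let $\gamma$ be the number of constraints in $I_\Gamma$. On input an arc, our map first produces a *virtual* constraint. With probability $1/2$ this is a uniformly chosen constraint of $I_\Gamma$, and otherwise it is the equality of the arc's endpoints.

If $f$ is separating, then all virtual constraints in the support can be satisfied at once. Indeed, take a satisfying assignment of $I_\Gamma$. Copy the value of $a_1$ to the vertices of $H$ connected to it by selected arcs (ignoring directions), and copy the value of $b_1$ to the rest of $H$.

If $f$ is connecting, then every assignment either violates $I_\Gamma$ or violates an equality on each wire from $a_1$ to $b_1$. Its error is then at least $\delta_\Gamma=\min(1/(2\gamma),1/350)$.

Next, suppose that $\omega_r(G)\ge k^{38}$, where $k$ is at least a suitable constant $k_\Gamma$. We can then give each virtual variable $u$ its own branch set $B_u$. Fix a center of $B_u$ from which all of $B_u$ is reachable in at most $r$ steps inside $B_u$.

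The map places a unary virtual constraint on the corresponding center. For a binary virtual constraint $R(u,v)$, fix a path of at most $2r+1$ edges between the two centers. The path runs inside $B_u$, crosses one edge to $B_v$, and continues inside $B_v$. Put $R$ on the crossing edge and equality on the other edges. The map outputs one of these constraints, chosen uniformly.

An assignment that satisfies the virtual constraints extends to one that satisfies their images, by making it constant on each branch set. Conversely, an assignment to $G$ induces a virtual assignment through the centers. Whenever the latter violates a virtual constraint, the former violates at least one of its at most $2r+1$ images.

So, for connecting $f$, every assignment to $G$ has error at least $\delta_\Gamma/(2r+1)$. This exceeds $\epsilon_\Gamma/(r+1)$, where $\epsilon_\Gamma=\delta_\Gamma/2$. By Proposition 10, no IPP with $\epsilon\le\epsilon_\Gamma/(r+1)$ has both $s\le k$ and $c\le k$. Taking $k=s+c+k_\Gamma$, we conclude that every such IPP satisfies $\omega_r(G)<(s+c+k_\Gamma)^{38}$.

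**Combining both bounds.** Suppose that $\mathrm{SAT}(G,\Gamma)$ has a succinct IPP. Using it with $\epsilon=\epsilon_\Gamma/(r+1)$ shows that $\omega_r(G)\le\mathrm{poly}(r\log n)$ for every $r\ge1$. The opposite implication follows from Proposition 7.

The same reasoning applies to $\mathrm{SYNC}(G)$. Its alphabet satisfies $\log|\Sigma|=O(\log n)$, and its measurements with one fixed $q\ne0$ form a copy of $\mathrm{SAT}(G,\{=,\ne\})$ over $\{0,1\}$, with the same distances. We have thus established:

**Theorem 12** (main result): *For every admissible language $\Gamma$, there are constants $\epsilon_\Gamma>0$ and $k_\Gamma$ such that the following hold for every graph $G$ with $n\ge2$ vertices. (Hidden constants may depend on $\Gamma$.)*

1. *For every $\epsilon$, the property $\mathrm{SAT}(G,\Gamma)$ has an IPP in which the verifier takes $O(1/\epsilon)$ samples, the prover takes $O(n/\epsilon)$ samples, and the communication is $O(\omega_r(G)^2\epsilon^{-2}\log^4n)$, where $r=O(\epsilon^{-1}\log^2n)$.*
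2. *For every $r\ge0$ and $\epsilon\le\epsilon_\Gamma/(r+1)$, every IPP for $\mathrm{SAT}(G,\Gamma)$ with $s$ verifier samples and $c$ prover bits satisfies $s+c\ge\omega_r(G)^{1/38}-k_\Gamma$.*

*Consequently, for every family of graphs, the following two conditions are equivalent.*

- *The properties $\mathrm{SAT}(G,\Gamma)$ have succinct IPPs.*
- *It holds that $\omega_r(G)\le\mathrm{poly}(r\log n)$ for all $r\ge1$ and all $G$ in the family.*

*If the graphs are connected, then these conditions are also equivalent to $\mathrm{SYNC}(G)$ having a succinct ds-IPP. In that case it has one in which, for every constant $\epsilon<1/2$, the verifier takes $O(1)$ samples and the prover's sample complexity is within a constant factor of that of testing.*

We made no attempt to optimize the exponent $1/38$. Languages without equality, and general hypothesis classes, remain unclassified.

## References

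[1] H. Aaronson, T. Gur, N. Rajgopal, and R. D. Rothblum. Distribution-Free Proofs of Proximity. In *39th CCC*, 2024. arXiv:2308.08874.

[2] N. Alon, S. Dar, M. Parnas, and D. Ron. Testing of Clustering. *SIAM Journal on Discrete Mathematics*, Vol. 16 (3), 2003.

[3] E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC Dimension and Distribution-Free Sample-Based Testing. In *53rd STOC*, 2021.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's Razor. *Information Processing Letters*, Vol. 24 (6), 1987.

[5] C. Canonne, S. Polgar, A. V. Singh, S. A. Thyagarajan, and J. Q. Yang. Verification of Statistical Properties: Redefining the Possible. *ECCC*, TR25-199, 2025.

[6] L. Chen, G. Kol, D. Paramonov, R. R. Saxena, Z. Song, and H. Yu. Almost Optimal Super-Constant-Pass Streaming Lower Bounds for Reachability. In *53rd STOC*, 2021.

[7] A. Chiesa and T. Gur. Proofs of Proximity for Distribution Testing. In *9th ITCS*, 2018.

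[8] Z. Dvořák. On Classes of Graphs with Strongly Sublinear Separators. *European Journal of Combinatorics*, Vol. 71, 2018. Theorem numbering follows arXiv:1710.03117.

[9] G. Goldberg and G. N. Rothblum. Sample-Based Proofs of Proximity. In *13th ITCS*, 2022. *ECCC*, TR21-146.

[10] O. Goldreich, T. Gur, and R. D. Rothblum. Proofs of Proximity for Context-Free Languages and Read-Once Branching Programs. In *42nd ICALP*, 2015.

[11] O. Goldreich, T. Herman, and G. N. Rothblum. Interactive Proof Systems for FARNESS. Manuscript, December 2025.

[12] O. Goldreich and G. N. Rothblum. On Doubly-Efficient Interactive Proofs for Distributions. *ECCC*, TR25-200, 2025.

[13] T. Herman and G. N. Rothblum. Verifying the Unseen: Interactive Proofs for Label-Invariant Distribution Properties. In *54th STOC*, 2022.

[14] T. Herman and G. N. Rothblum. Proving Natural Distribution Properties is Harder than Testing Them. *ECCC*, TR25-152, 2025.

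[15] D. S. Hochbaum and W. Maass. Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI. *Journal of the ACM*, Vol. 32 (1), 1985.

[16] R. Impagliazzo and V. Kabanets. Constructive Proofs of Concentration Bounds. In *14th RANDOM*, 2010.

[17] Y. T. Kalai and R. D. Rothblum. Arguments of Proximity. In *CRYPTO*, 2015.

[18] S. Plotkin, S. Rao, and W. D. Smith. Shallow Excluded Minors and Improved Graph Decompositions. In *5th SODA*, 1994.

[19] G. N. Rothblum, S. Vadhan, and A. Wigderson. Interactive Proofs of Proximity: Delegating Computation in Sublinear Time. In *45th STOC*, 2013.

[20] G. Valiant and P. Valiant. Estimating the Unseen: An $n/\log(n)$-Sample Estimator for Entropy and Support Size, Shown Optimal via New CLTs. In *43rd STOC*, 2011.

[21] Y. Wu and P. Yang. Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen. *Annals of Statistics*, Vol. 47 (2), 2019.
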